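\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\Pre}{Pre}
\DeclareMathOperator{\Suc}{Suc}

\title{Solving the Airplane Refueling Problem Exactly in Smoothed Polynomial Time and in Pseudo-polynomial Time:\\ the Window Search Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The airplane refueling problem asks in which order $n$ airplanes that share fuel in flight should drop out so that the last one gets as far as possible. The problem is NP-hard. We give an exact algorithm, the window search algorithm, for instances whose consumption rates are positive integers with sum $P$. If each tank volume of an arbitrary instance is multiplied by an independent uniform factor from $[1,1+\varepsilon]$, the algorithm solves the perturbed instance with an expected number of arithmetic operations polynomial in $n$, $\log P$ and $1/\varepsilon$. Without any perturbation it needs $O(n^4P)$ operations. Hence the problem is not strongly NP-hard unless $\mathrm{P}=\mathrm{NP}$, which answers a question of Harks. A third setting of the algorithm solves every instance with $1.588^n\poly(\log P)$ operations, below the $2^n$ of dynamic programming over subsets. The proofs show that $O(n^4)$ sets of airplanes suffice for the search, and bound how often the optimal order of such a set changes as the consumption of the rest of the fleet varies.
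\end{abstract}

\section{Introduction}

The Airplane Refueling Problem (ARP) goes back to a puzzle of Gamow and Stern \cite{GS58}, and Woeginger \cite{W10} asked for its complexity. Airplanes $A_1,\dots,A_n$ take off together. Airplane $A_j$ has tank volume $v_j$ and burns $c_j$ units of fuel per unit of distance. Fuel can be passed on in flight, and an airplane that has given away its fuel drops out. We want the drop-out order that carries the last airplane farthest.

Earlier research concerns approximation, complexity and exact algorithms. Gamzu and Segev \cite{GS19} gave a polynomial-time approximation scheme, and Lomachenko and Enikeev \cite{LE26} analyzed a fast greedy rule. Gmeiner and Schulz \cite{GS26} related ARP to block stacking and appointment scheduling. Harks \cite{H26} recently proved ARP NP-complete by a reduction from Partition. He left open whether it is strongly NP-hard or has a pseudo-polynomial algorithm. On the exact side, V\'asquez \cite{V15} proved that local precedence implies global precedence and used this to prune a search over the $2^n$ subsets. Li, Hu, Luo and Cui \cite{LHLC19} enumerate the orders that obey these precedence rules, spending $O(n^2)$ time on each.

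Cui and Li \cite{CL22} asked when an exact algorithm runs in polynomial time. Their sequential search algorithm (SSA) lists all orders that pass a pairwise test, called sequential feasible solutions. They attach an index $m$ to an instance and state the running time $O(n^2 2^{2n-4})$ for $n\le 2m$ and $O(n^{2m+2})$ for $n>2m$. They conclude that SSA is polynomial when the ratios $v_j/c_j$ lie in a fixed interval. However, the interval alone does not bound $m$. Section~\ref{sec:ex} gives instances with ratios in $[1,3]$ and exponentially many sequential feasible solutions. A polynomial bound therefore needs an algorithm that does not list them.

In this paper we give such an algorithm, the window search algorithm (WSA), for integer rates with sum $P$. Our main result is that WSA takes expected polynomial time once the volumes are independently perturbed by an inverse-polynomial relative amount. The rates may be exponentially large, and the degree of the polynomial is an absolute constant. For unperturbed instances we prove three bounds. The first is $O(n^4P)$, which answers the question of Harks. Up to polynomial factors, the other two are $2^{2n/3+o(n)}$ and $n^{2m/3}$, where $m$ is the index of \cite{CL22} corrected to involve all pairs of airplanes. To our knowledge, no smoothed polynomial bound, no pseudo-polynomial bound and no bound $(2-\delta)^n$ has appeared for ARP.

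Several ideas come from earlier work. Lemma~\ref{lem:prec} is the theorem of V\'asquez in the form given in \cite[Lemmas 2 and 3]{LHLC19}. Splitting an instance at one airplane is also from \cite{LHLC19}. Describing the resulting subproblems by a few boundary parameters follows Lawler's algorithm for total tardiness \cite{L77}, and balancing tables against search follows Horowitz and Sahni \cite{HS74}. Smoothed analysis is due to Spielman and Teng \cite{ST04}. We use bounded densities and expose one coefficient at a time as Beier and V\"ocking do \cite{BV06}, and we count ties by a change of variables as Kac counted real roots \cite{K43}. The general theorem of \cite{BV06} does not turn our pseudo-polynomial bound into the smoothed one, since that bound is pseudo-polynomial in the rates, which are not perturbed.

\section{Preliminary}

We identify $A_j$ with $j\in[n]=\{1,\dots,n\}$ and assume $n\ge2$. The volumes are positive. The rates are positive integers, numbered so that $c_1\le\dots\le c_n$; rational rates can be scaled to integers. We write $c(U)=\sum_{j\in U}c_j$ and $P=c([n])$.

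Orders are written in \emph{reverse} drop-out order, so the first airplane flies farthest. Let $\pi$ be an order of $U\subseteq[n]$ and let $t\ge0$. The \emph{load} $s_j$ of $j$ is $t$ plus the total rate of the airplanes before $j$. Put
\[
C_j=s_j+c_j,\qquad F_\pi(t)=\sum_{j\in U}\frac{v_j}{C_j}.
\]
ARP is the problem of maximizing $F_\pi(0)$ over the orders of $[n]$.

Two airplanes are \emph{identical} if they have the same rate and volume. We call $\pi$ \emph{optimal for $(U,t)$} if it maximizes $F_\pi(t)$ and lists identical airplanes by increasing index. The lexicographically first maximizer is optimal, and we denote it by $\opt(U,t)$. Rearranging a consecutive block does not affect the other airplanes. So a consecutive block $X$ of $\opt(U,t)$ whose first member has load $s$ is ordered as $\opt(X,s)$.

As in \cite{LHLC19,CL22}, let $\varphi_j(t)=v_j/(c_j(c_j+t))$. For a two-element set, $F_{(i,j)}(t)-F_{(j,i)}(t)$ has the sign of $\varphi_i(t)-\varphi_j(t)$. For $i<j$ define the \emph{crossing point}
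\[
\tau_{ij}=\inf\{t\ge0:\varphi_j(t)>\varphi_i(t)\}\in[0,\infty].
\]

We count arithmetic operations and comparisons, and $\poly$ denotes a polynomial that does not depend on the instance. On rational input, all numbers that we compute have length polynomial in the input length.

\section{Overall strategy}

Two definitions are needed to state the result.

\begin{definition}
Random volumes $v_1,\dots,v_n$ are \textbf{$\kappa$-smooth} if they are independent and each $\ln v_j$ has a density bounded by $\kappa$.
\end{definition}

For example, independent volumes uniform on $[\bar v_j,(1+\varepsilon)\bar v_j]$ are $(1+1/\varepsilon)$-smooth for arbitrary $\bar v_j>0$. The benchmark volumes $v_j=c_j2^{Z_j}$ of \cite{HJ12,LHLC19}, with independent $Z_j\sim N(0,\sigma^2)$, are $(1/\sigma)$-smooth for given rates.

\begin{definition}\label{def:m}
The \textbf{index} $m$ is the least number in $\{0,\dots,n\}$ such that $c_1+\dots+c_m$ is at least every finite $\tau_{ij}$. If there is no such number, then $m=n$.
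\end{definition}

The index in \cite{CL22} involves only the points $\tau_{in}$, so it can be smaller than ours. Theorem 4 of that paper asserts that the other pairs cross no later. Example 1 in Section~\ref{sec:ex} shows that this can fail, which is why we use all pairs.

\begin{theorem}\label{thm:main}
Let the rates be positive integers with sum $P$. WSA always returns an order of maximum value. Each of the following bounds on its number of operations holds for a suitable setting of its parameter.
\begin{itemize}
\item[(1)] $(1+\kappa)\poly(n,\log P)$ in expectation, for arbitrary fixed rates and $\kappa$-smooth volumes.
\item[(2)] $O(n^4P)$, for every instance.
\item[(3)] $2^{2n/3}\,n^{O(\log n)}\poly(\log P)$, for every instance.
\item[(4)] $n^{2m/3}\poly(n,\log P)$, for every instance of index $m$.
\end{itemize}
\end{theorem}

The proof answers two questions. First, which sets $U$ must an exact algorithm look at? We show that $O(n^4)$ sets, described by windows, are enough. Second, how can it handle the many loads $t$ at which a set may be needed? It can visit them one by one, or it can tabulate $\opt(U,t)$ by intervals of $t$. The cost of a table is governed by the number of changes of the optimal order.

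Section~\ref{sec:win} constructs WSA, bounds this number in the worst case, and proves (2)--(4). Section~\ref{sec:smooth} shows that its expectation is $O(\kappa n^3\log P)$ per window and proves (1). Section~\ref{sec:bits} extends (1) to volumes of finite precision.

\section{Windows and the complexity upper bounds}\label{sec:win}

\subsection{Definition of windows}

\begin{lemma}\label{lem:tau}
Let $i<j$ and $t\ge0$.
\begin{itemize}
\item[(1)] If $t>\tau_{ij}$, then $\varphi_j(t)>\varphi_i(t)$. If $t<\tau_{ij}$, then $\varphi_j(t)\le\varphi_i(t)$, with equality only if $i$ and $j$ are identical.
\item[(2)] If $i<r<j$, then $\min(\tau_{ir},\tau_{rj})\le\tau_{ij}\le\max(\tau_{ir},\tau_{rj})$.
\item[(3)] $\tau_{ij}$ is a nondecreasing function of $v_i$.
\end{itemize}
\end{lemma}

\begin{proof}
The quotient $\varphi_j/\varphi_i$ is a constant multiple of $(t+c_i)/(t+c_j)$. It is strictly increasing if $c_i<c_j$ and equals $v_j/v_i$ otherwise. This gives (1). Above the maximum in (2) we have $\varphi_j>\varphi_r>\varphi_i$, and below the minimum we have $\varphi_j\le\varphi_r\le\varphi_i$. This gives (2). Increasing $v_i$ shrinks the set that defines $\tau_{ij}$, which gives (3).
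\end{proof}

The next lemma is known \cite{V15,LHLC19}. We need it for every optimal order, ties included, so we give a direct proof.

\begin{lemma}\label{lem:prec}
Consider an optimal order for $(U,t)$ and two members $i<j$ of $U$.
\begin{itemize}
\item[(1)] If $i$ is before $j$, then $\varphi_i(s_i)\ge\varphi_j(s_i)$ and $s_i\le\tau_{ij}$.
\item[(2)] If $j$ is before $i$, then $s_i\ge\tau_{ij}+c_j$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $x$ be the earlier and $y$ the later of the two airplanes. Let $g$ be the total rate of the airplanes between them, and put
\[
p=c_x,\quad q=c_y,\quad s=s_x,\quad u=s+g,\quad e=u+p+q.
\]
For $l$ between $x$ and $y$ put $z_l=C_l-p\in(0,u]$, and let $H(w)=\sum_l v_l/(z_l+w)$. These airplanes contribute $H(p)$ to the objective. Exchanging $x$ and $y$ is no improvement, so
\begin{equation}\label{eq:swap}
v_x\frac{g+q}{s+p}-v_y\frac{g+p}{s+q}\ \ge\ e\,\bigl(H(q)-H(p)\bigr).
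\end{equation}

(1) Here $p\le q$. Moving $x$ to the place just before $y$ is no improvement, so
\[
H(0)-H(p)\le \frac{v_xg}{(s+p)(u+p)}.
\]
The $l$-th term of $H(p)-H(q)$ is the $l$-th term of $H(0)-H(p)$ multiplied by
\[
\frac{(q-p)z_l}{p(z_l+q)}\le\frac{(q-p)u}{p(u+q)}.
\]
Since $ue\le(u+p)(u+q)$, we get $e(H(p)-H(q))\le v_x(q-p)g/(p(s+p))$. Now \eqref{eq:swap} yields
\[
v_y\frac{g+p}{s+q}\le\frac{v_x}{s+p}\Bigl(g+q+\frac{(q-p)g}{p}\Bigr)=\frac{v_x\,q\,(g+p)}{p\,(s+p)}.
\]
This says $\varphi_j(s_i)\le\varphi_i(s_i)$, and Lemma~\ref{lem:tau}(1) gives $s_i\le\tau_{ij}$.

(2) Here $p\ge q$. Moving $y$ to the place just after $x$ is no improvement, so
\[
H(p)-H(p+q)\ge\frac{v_yg}{(s+p+q)e}.
\]
The $l$-th term of $H(q)-H(p)$ is the $l$-th term of $H(p)-H(p+q)$ multiplied by
\[
\frac{(p-q)(z_l+p+q)}{q(z_l+q)}\ge\frac{(p-q)e}{q(u+q)}.
\]
Insert the resulting bound into \eqref{eq:swap} and multiply by $q(u+q)$. With $\psi(w)=1+g/(s+w)$ we obtain
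\[
v_x\,q(u+q)\frac{g+q}{s+p}\ \ge\ v_y\bigl[q(g+p)\,\psi(q)+(p-q)g\,\psi(p+q)\bigr].
\]
The two weights in the bracket add up to $p(g+q)$. The corresponding weighted mean of $q$ and $p+q$ is $q+(p-q)g/(g+q)\le p$. As $\psi$ is convex and nonincreasing, the bracket is at least
\[
p(g+q)\psi(p)=p(g+q)\frac{u+p}{s+p}.
\]
Hence $v_xq(u+q)\ge v_yp(u+p)$, that is, $\varphi_j(u)\ge\varphi_i(u)$. The two airplanes are not identical, because $j$ is before $i$. Lemma~\ref{lem:tau}(1) gives $s_i-c_j=u\ge\tau_{ij}$.
\end{proof}

For $r\in[n]$ and $s\ge0$ put
\[
\Pre(r,s)=\{j>r:\tau_{rj}<s\},\qquad \Suc(r,s)=\{j>r:\tau_{rj}\ge s\},
\]
and let $\Pre(0,s)=\Suc(0,s)=[n]$. By Lemma~\ref{lem:prec}, in an optimal order an airplane $j>r$ is before $r$ if $j\in\Pre(r,s_r)$, and after $r$ if $j\in\Suc(r,s_r)$.

A \emph{phase} of $r$ is a maximal interval of integers in $[0,P]$ on which $\Pre(r,\cdot)$ is constant. This set grows with $s$, so $r$ has at most $n$ phases. They can be found by bisection.

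\begin{definition}
A \textbf{window} is a tuple $\omega=(a,\alpha;b,\beta)$ with the following properties. Either $(a,\alpha)=(0,0)$, or $\alpha$ is the first element of a phase of $a$. Either $(b,\beta)=(0,P)$, or $\beta$ is the last element of a phase of $b$. The set and the range of $\omega$ are
\[
W_\omega=\Suc(a,\alpha)\cap\Pre(b,\beta),\qquad I_\omega=\{t\in\mathbb Z:\alpha\le t\le\beta-c(W_\omega)\}.
\]
A \textbf{state} is a pair $(\omega,t)$ with $t\in I_\omega$.
\end{definition}

There are at most $(n^2+1)^2$ windows. The whole problem is the \emph{root state} $((0,0;0,P),0)$.

Let $(\omega,t)$ be a state with $W=W_\omega\neq\emptyset$, and let $r=\min W$. For a phase $[\alpha',\beta']$ of $r$ put
\[
L=W\cap\Pre(r,\beta'),\qquad R=W\cap\Suc(r,\alpha'),\qquad s=t+c(L).
\]
The phase is \emph{admissible} if $s\in[\alpha',\beta']$. Its \emph{children} are then $((a,\alpha;r,\beta'),t)$ and $((r,\alpha';b,\beta),s+c_r)$.

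\begin{theorem}\label{thm:rec}
The children of an admissible phase are states, and their sets are $L$ and $R$. Among the orders
\begin{equation}\label{eq:rec}
\bigl(\opt(L,t),\ r,\ \opt(R,s+c_r)\bigr)
\end{equation}
given by the admissible phases, the lexicographically first one of maximum value is $\opt(W,t)$.
\end{theorem}

\begin{proof}
We have $\alpha\le s\le\beta$. Admissibility gives $\Pre(r,\beta')=\Pre(r,s)$ and $\Suc(r,\alpha')=\Suc(r,s)$.

Suppose $b\ne0$ and $j\in\Pre(r,s)$. Then $b<r<j$, $\tau_{br}<\beta$ and $\tau_{rj}<s\le\beta$, so $\tau_{bj}<\beta$ by Lemma~\ref{lem:tau}(2). Thus $\Pre(r,s)\subseteq\Pre(b,\beta)$, which also holds for $b=0$. Therefore $\Suc(a,\alpha)\cap\Pre(r,\beta')=L$.

Likewise, suppose $a\neq0$ and $j\in\Suc(r,s)$. Then $\tau_{ar}\ge\alpha$ and $\tau_{rj}\ge s\ge\alpha$, so $\tau_{aj}\ge\alpha$. Thus $\Suc(r,s)\subseteq\Suc(a,\alpha)$, also for $a=0$, and the second child has set $R$.

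The children are states because $\alpha\le t$, $t+c(L)\le\beta'$, $\alpha'\le s+c_r$ and $s+c_r+c(R)=t+c(W)\le\beta$.

Finally, in $\opt(W,t)$ the load $s_r$ is an integer in $[0,P]$, and the airplanes before $r$ are exactly those of $W\cap\Pre(r,s_r)$. So the phase containing $s_r$ is admissible, and its order \eqref{eq:rec} is $\opt(W,t)$.
\end{proof}

\subsection{The window search algorithm}

The parameter of WSA is a \emph{cut-off} $\theta$. It assigns a value $\theta(W)\in[0,\infty]$ to each set $W$, with $\theta(W')\le\theta(W)$ whenever $W'\subseteq W$. The \emph{table} of a window $\omega$ lists the maximal integer intervals of $\{t\in I_\omega:t\ge\theta(W_\omega)\}$ on which $\opt(W_\omega,t)$ is constant, each with its order. The number of intervals is the \emph{length} of the table.

\medskip
\noindent\textbf{Algorithm WSA$(\theta)$.}
\begin{description}
\item[Step 1.] Build the tables of all windows, in order of increasing $|W_\omega|$.
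\item[Step 2.] Evaluate the root state recursively and store each result, so that no state is evaluated twice. A state with empty set returns the empty order. A state with $t\ge\theta(W_\omega)$ is looked up in its table. Any other state is evaluated by Theorem~\ref{thm:rec}.
\end{description}

WSA returns $\opt([n],0)$ by Theorem~\ref{thm:rec}. With balanced search trees, Step 2 costs $\poly(n,\log P)$ operations for each state evaluated by the recursion, including the look-ups that it causes. The cost of Step 1 is as follows.

\begin{lemma}\label{lem:build}
If the tables have total length $Z$, they can be built with $(Z+1)\poly(n,\log P)$ operations.
\end{lemma}

\begin{proof}
Fix a window with a nonempty set. Each phase is admissible for an interval of values of $t$. By the monotonicity of $\theta$, the children of a state to be tabulated lie in tables already built. Cut the range at the ends of the admissibility intervals and wherever a child passes to a new table entry. This gives $O(n(Z+1))$ intervals. On each of them, \eqref{eq:rec} is a fixed list of at most $n$ orders.

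For two of these orders, $F_\pi(t)-F_\sigma(t)$ has the sign of a polynomial of degree less than $2n$, obtained by clearing denominators. A polynomial $f$ of degree $d$ divides an integer interval in $[0,P]$ into at most $2d+1$ maximal runs of constant sign. To find them, recursively find the runs of $f(t+1)-f(t)$. On each of those $f$ is monotone, so bisection locates its sign changes. Then merge adjacent runs of equal sign. This takes $\poly(d,\log P)$ operations.

Doing this for all pairs in the list determines $\opt$ throughout the interval. Merging adjacent intervals with the same order gives the table. There are $O(n^4)$ windows, so the bound follows.
\end{proof}

\subsection{Complexity analysis in the worst case}

\begin{proof}[Proof of Theorem~\ref{thm:main}(2)]
Take $\theta=\infty$, so that all tables are empty. In every state reached from the root, either $a=t=0$, or $t-c_a$ lies in the phase of $a$ that begins at $\alpha$. Indeed, the first child keeps $(a,\alpha,t)$, and the second child has this property by admissibility. So $(a,t)$ determines $\alpha$. Only $O(n^3P)$ states are reached, and we keep them in an array indexed by $a$, $t$ and the $O(n^2)$ pairs $(b,\beta)$.

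Precompute, for each pair $r<j$, the first phase of $r$ in which $j\in\Pre(r,\cdot)$. For each window, $r$ and the numbers $c(L)$ of all phases can then be found with $O(n)$ operations. The total is $O(n^5)$, and $n\le P$. For each state store only the maximum value and one phase attaining it. A state then costs $O(n)$ operations, and an order of maximum value is recovered by backtracking.
\end{proof}

\begin{corollary}
ARP with integer rates bounded by a fixed polynomial in $n$, and arbitrary positive rational volumes, is solvable in polynomial time. ARP is not strongly NP-hard unless $\mathrm P=\mathrm{NP}$.
\end{corollary}

For the other bounds we must estimate table lengths. We say that a function on a real interval has \emph{at most $K$ breakpoints} if one can delete at most $K$ points so that it is constant on each remaining interval. If $\opt(W_\omega,\cdot)$ has at most $K$ breakpoints on an interval containing the tabulated range, then the table has length at most $2K+1$. We begin with the usual count of pairwise crossings.

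\begin{lemma}\label{lem:cross}
Let $1\le|U|\le k$ and let $J\subseteq[0,\infty)$ be an interval. Let $\pi_1(t),\dots,\pi_M(t)$ be orders of $U$ depending on $t\in J$, each with at most $K$ breakpoints. If $\opt(U,t)$ is among them for every $t\in J$, then $\opt(U,\cdot)$ has fewer than $3kM^2(K+1)$ breakpoints on $J$.
\end{lemma}

\begin{proof}
Any two candidates are fixed orders on each of at most $2K+1$ intervals. On such an interval, the difference of their values either vanishes identically or has fewer than $2k$ zeros. Delete these isolated zeros and the breakpoints of the candidates. At most $MK+kM^2(2K+1)<3kM^2(K+1)$ points are deleted. On each remaining interval the candidates and all comparisons between them are constant, hence so is $\opt(U,\cdot)$.
\end{proof}

\begin{lemma}\label{lem:env}
If $|U|\le k$ and $k\ge2$, then $\opt(U,\cdot)$ has at most $4^k k^{O(\log k)}$ breakpoints on $[0,\infty)$.
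\end{lemma}

\begin{proof}
Let $E(k)-1$ be the largest number of breakpoints needed for any set of at most $k$ airplanes. Then $E(1)=1$. Let $|U|=k\ge2$ and $\pi=\opt(U,t)$.

Start with the block $X=U$. The airplane $\min X$ splits $X$ into the part before it and the part after it in $\pi$. While one of the parts has more than $k/2$ members, replace $X$ by that part. At the end $|X|>k/2$, and $r=\min X$ splits $X$ into parts $L$ and $R$ of size at most $k/2$. Let $D$ and $D'$ be the sets before and after $X$; they also have size at most $k/2$. Then $\pi$ equals
\begin{equation}\label{eq:five}
\bigl(\opt(D,t),\ \opt(L,t_1),\ r,\ \opt(R,t_2),\ \opt(D',t_3)\bigr),
\end{equation}
where $t_1=t+c(D)$, $t_2=t_1+c(L)+c_r$ and $t_3=t_2+c(R)$.

We count the tuples $(D,L,r,R,D')$ that occur as $t$ varies. Let $a$ and $b$ be the airplanes just before and just after $X$, with $0$ for a missing one. By construction both are smaller than $\min X$. Lemma~\ref{lem:prec} therefore gives
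\[
X=U\cap\Suc(a,s_a)\cap\Pre(b,s_b).
\]
As $a\in U\cup\{0\}$ and $s$ vary, $U\cap\Suc(a,s)$ takes at most $1+k(k+1)/2\le k^2$ values. The same holds for $\Pre$. So there are at most $k^4$ choices of $X$. Given $X$, there are at most $k$ choices of $L=X\cap\Pre(r,s_r)$ and at most $2^{k/2}$ choices of $D\subseteq U\setminus X$. Hence at most $M=k^52^{k/2}$ tuples occur.

For a fixed tuple, \eqref{eq:five} has at most $4(E(\lfloor k/2\rfloor)-1)$ breakpoints. Lemma~\ref{lem:cross} gives
\[
E(k)\le 12\,k^{11}\,2^k\,E(\lfloor k/2\rfloor).
\]
Smaller sets are covered because the right side increases with $k$. The recursion has at most $\log_2k$ levels, and $k+k/2+\dots\le2k$.
\end{proof}

Every state $(\omega,t)$ reached in Step 2 satisfies
\begin{equation}\label{eq:D}
t=c(D)\quad\text{for some }D\subseteq[n]\setminus W_\omega .
\end{equation}
Indeed, the root has $D=\emptyset$, the first child keeps $D$, and the second replaces it by $D\cup L\cup\{r\}$.

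\begin{proof}[Proof of Theorem~\ref{thm:main}(3)]
Take $\theta(W)=0$ if $|W|\le n/3$, and $\theta(W)=\infty$ otherwise. By Lemma~\ref{lem:env} the tables have total length at most $4^{n/3}n^{O(\log n)}$, so Lemma~\ref{lem:build} bounds Step 1. Step 2 applies the recursion only when $|W_\omega|>n/3$. By \eqref{eq:D}, this happens for at most $2^{2n/3}$ values of $t$ per window.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(4)]
Put $h=\lceil 2m/3\rceil\le m$. Let $\theta(W)$ be the sum of the $h$ smallest rates outside $W$, or $\infty$ if fewer than $h$ airplanes lie outside $W$. This is a cut-off. If a reached state has $t<\theta(W_\omega)$, then $|D|<h$ in \eqref{eq:D}. So the recursion is applied to at most $n^h\le n^{2m/3+1}$ states per window.

Now let $t\ge\theta(W)$, and consider an airplane beyond position $m-h+1$ of $\opt(W,t)$. Its load is at least the total rate of $m+1$ distinct airplanes. In particular $m<n$, and the load exceeds every finite crossing point. For two such airplanes $i<j$, Lemma~\ref{lem:prec} shows that $j$ is before $i$ exactly when $\tau_{ij}<\infty$. Thus $\opt(W,t)$ is determined by its first $m-h+1$ entries, and it takes at most $n^{m/3+1}$ values. Lemma~\ref{lem:cross} with $K=0$ bounds each table length by $O(n^{2m/3+3})$, and Lemma~\ref{lem:build} completes the proof.
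\end{proof}

\section{WSA runs in expected polynomial time when the volumes are smooth}\label{sec:smooth}

We call $t$ a \emph{tie} of $U$ if $(U,t)$ has at least two optimal orders. By continuity, $\opt(U,\cdot)$ is locally constant away from ties, so it is enough to count ties. We charge each tie to certain airplanes, called pivots. Lemma~\ref{lem:dom} implies that a small change of $t$ can be offset by a small relative change in the volume of a pivot. Lemma~\ref{lem:line} shows that an airplane is a pivot for few values of its own volume.

\begin{definition}
Let $\pi\ne\sigma$ be optimal for $(U,t)$. Let $s_j,C_j$ refer to $\pi$ and $s'_j,C'_j$ to $\sigma$, and put $d_j=v_j\,|1/C_j-1/C'_j|$. An airplane $j$ is a \textbf{pivot} of $(\pi,\sigma)$ if
\begin{itemize}
\item[(i)] for some $l>j$, the two orders place $j$ and $l$ in opposite relative positions, or
\item[(ii)] $\max(C_j,C'_j)\ge2\min(C_j,C'_j)$.
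\end{itemize}
We write $\Delta$ for the sum of $d_j$ over the pivots.
\end{definition}

If $i<j$, and $i$ is before $j$ in $\pi$ but after $j$ in $\sigma$, then Lemma~\ref{lem:prec} gives
\begin{equation}\label{eq:disp}
s'_i\ge\tau_{ij}+c_j\ge s_i+c_j .
\end{equation}
Hence every pivot $j$ has $d_j>0$. Since $\pi\neq\sigma$, there is a pivot of type (i), so $\Delta>0$.

\begin{lemma}\label{lem:dom}
$\sum_{j\in U}d_j\le 2n\Delta$.
\end{lemma}

\begin{proof}
At most $n-1$ airplanes are not pivots, so it suffices to prove $d_j\le2\Delta$ for each of them. By symmetry assume $C'_j\le C_j<2C'_j$. Let $Y$ be the set of airplanes that are before $j$ in $\pi$ and after $j$ in $\sigma$. As $j$ is not a pivot, every $i\in Y$ satisfies $i<j$ and is therefore a pivot. Also $C_j-C'_j\le c(Y)$, so
\[
d_j\le\sum_{i\in Y}\frac{v_jc_i}{C_jC'_j}.
\]
Let $i\in Y$. Then $C_j\ge C_i+c_j$. By Lemma~\ref{lem:prec}(1) we have $\varphi_i(s_i)\ge\varphi_j(s_i)$, which gives $v_jc_i\le v_ic_j(s_i+c_j)/C_i\le v_ic_jC_j/C_i$. Therefore
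\[
\frac{v_jc_i}{C_jC'_j}\le\frac{v_ic_j}{C_iC'_j}\le\frac{2v_ic_j}{C_i(C_i+c_j)}=2v_i\Bigl(\frac1{C_i}-\frac1{C_i+c_j}\Bigr)\le2d_i ,
\]
where the last step uses \eqref{eq:disp}. Summing over $Y$ gives $d_j\le2\Delta$.
\end{proof}

\begin{lemma}\label{lem:line}
Fix $U$, $t$, an airplane $j\in U$, and all volumes except $x=v_j$. There are at most $2n$ values $x>0$ for which $j$ is a pivot of some pair of optimal orders.
\end{lemma}

\begin{proof}
Let $x<y$, let $\pi$ be optimal at $x$, and let $\rho$ be optimal at $y$. Adding the two optimality inequalities gives $(y-x)(1/C_j(\rho)-1/C_j(\pi))\ge0$. Hence
\begin{equation}\label{eq:mono}
C_j(\rho)\le C_j(\pi).
\end{equation}

\emph{Type (i).} Suppose that the same $l>j$ makes $j$ a pivot at $x$ and at $y>x$. Choose $\pi$ optimal at $x$ with $j$ before $l$, and $\rho$ optimal at $y$ with $l$ before $j$. Lemmas~\ref{lem:prec} and \ref{lem:tau}(3) give
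\[
s_j(\rho)>\tau_{jl}(y)\ge\tau_{jl}(x)\ge s_j(\pi),
\]
contrary to \eqref{eq:mono}. So type (i) occurs for at most $n-1$ values.

\emph{Type (ii).} Each such value gives an interval $[C^-,C^+)$, whose ends are the two values of $C_j$ and satisfy $C^+\ge2C^-$. By \eqref{eq:mono} these intervals are disjoint. Let $Q_h$ be $t$ plus the total rate of the $h$ members of $U$ with the smallest indices. We claim that each interval contains some $Q_h$ with $h\ge1$.

Write $C^-=t+c(D)$ with $\emptyset\ne D\subseteq U$, and take the least $h$ with $Q_h\ge C^-$. Then $h\ge1$, and $h$ is at most the rank of $\max D$ in $U$. So $Q_h-Q_{h-1}\le c_{\max D}\le C^-$, and $Q_h<2C^-\le C^+$. This proves the claim, and type (ii) occurs for at most $n$ values.
\end{proof}

The set of a window depends on the random volumes. The next theorem allows the kind of dependence that occurs.

\begin{theorem}\label{thm:ties}
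Let the volumes be $\kappa$-smooth, and let $W\subseteq[n]$ be a Borel function of them. Suppose that for each $j$ there is a set $U_j\ni j$, a Borel function of the volumes other than $v_j$, such that $j\in W$ implies $W=U_j$. Then the number $N$ of ties of $W$ in $[0,P]$ satisfies
\[
\mathbb E\,N\le 8\kappa n^3\ln(1+P/c_1).
\]
\end{theorem}

\begin{proof}
At a tie $t$ of a set $U$, call the two lexicographically first optimal orders the \emph{chosen pair}. Put $\lambda_j(U,t)=d_j/\Delta$ if $j$ is a pivot of this pair. Put $\lambda_j(U,t)=0$ for the other $j$, and for all $j$ if $t$ is not a tie. At a tie the weights add up to $1$, so
\begin{equation}\label{eq:N}
N\le\sum_{j=1}^n\ \sum_{t\in[0,P]}\lambda_j(U_j,t).
\end{equation}

Fix $j$ and all volumes except $x=v_j$. This fixes $U=U_j$, and we write $\lambda(t,x)$ for $\lambda_j(U,t)$. Let $\pi,\sigma$ be orders of $U$ that give $j$ different loads. For each $t\ge0$, the equation $F_\pi(t)=F_\sigma(t)$ is linear in $x$, with nonzero coefficient $1/C_j-1/C'_j$. Its solution $x=\xi_{\pi\sigma}(t)$ is a rational function without poles on $[0,\infty)$.

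Let $T_{\pi\sigma}$ be the set of $t\in[0,P]$ such that $\xi_{\pi\sigma}(t)>0$ and, for $x=\xi_{\pi\sigma}(t)$, the pair $(\pi,\sigma)$ is chosen at $t$ and has $j$ as a pivot. This set is semialgebraic. For $t\in T_{\pi\sigma}$ and $\xi=\xi_{\pi\sigma}$, differentiating the equation and using Lemma~\ref{lem:dom} gives
\[
d_j\Bigl|\frac{\xi'(t)}{\xi(t)}\Bigr|
=\Bigl|\sum_{l\in U}v_l\Bigl(\frac1{C_l^2}-\frac1{(C'_l)^2}\Bigr)\Bigr|
\le\sum_{l\in U}d_l\Bigl(\frac1{C_l}+\frac1{C'_l}\Bigr)
\le\frac{4n\Delta}{t+c_1}.
\]
In other words,
\begin{equation}\label{eq:slope}
\lambda(t,\xi(t))\,|(\ln\xi)'(t)|\le\frac{4n}{t+c_1}.
\end{equation}

We use the one-dimensional change of variables formula. If $f$ is continuously differentiable on an open set containing the Borel set $T$, and $w\ge0$ is Borel, then
\[
\int_{\mathbb R}\ \sum_{t\in T:\,f(t)=y}w(t)\,dy=\int_Tw(t)|f'(t)|\,dt.
\]
By independence, the conditional density of $\ln x$ is at most $\kappa$. Every $(t,x)$ with $t\in[0,P]$ and $\lambda(t,x)>0$ has $t\in T_{\pi\sigma}$ and $x=\xi_{\pi\sigma}(t)$ for its chosen pair. The formula with $f=\ln\xi_{\pi\sigma}$, together with \eqref{eq:slope}, therefore gives
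\[
\mathbb E_x\sum_{t\in[0,P]}\lambda(t,x)\le\kappa\sum_{\pi,\sigma}\int_{T_{\pi\sigma}}\frac{4n}{t+c_1}\,dt .
\]
For fixed $t$, different pairs with $t\in T_{\pi\sigma}$ have different values $\xi_{\pi\sigma}(t)$, because $(t,x)$ determines the chosen pair. By Lemma~\ref{lem:line}, each $t$ lies in at most $2n$ of the sets $T_{\pi\sigma}$. So the right side is at most $8\kappa n^2\ln(1+P/c_1)$. Now average over the other volumes and sum over $j$ in \eqref{eq:N}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(1)]
Take $\theta=0$, so that Step 2 is a single look-up. We name the windows by labels from a fixed list.

If a phase of $a$ begins at $\alpha>0$, then $\alpha=\lfloor\tau_{aa'}\rfloor+1$ for some $a'>a$ with $\tau_{aa'}<P$. If a phase of $b$ ends at $\beta<P$, then $\beta=\lfloor\tau_{bb'}\rfloor$ for some $b'>b$ with $\tau_{bb'}<P$. So every window is described by a label $(a,a',b,b')$, where $a'=0$ stands for $\alpha=0$ and $b'=0$ for $\beta=P$. There are at most $(n+1)^4$ labels.

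Fix a label. Let $W$ be the set of the window that it describes, or $W=\emptyset$ if one of its crossing points is at least $P$. None of $a,a',b,b'$ belongs to $W$: this is clear for $a$ and $b$, and for the others it follows from $\tau_{aa'}<\alpha$ and $\tau_{bb'}\ge\beta$. For these airplanes take $U_j=\{j\}$. For any other $j$, the volume $v_j$ affects neither the crossing points of the label nor the membership of any other airplane. So $U_j=W\cup\{j\}$ does not depend on $v_j$.

Theorem~\ref{thm:ties} applies, and the table has length at most $2N+1$. Summing over labels, the total length $Z$ of the tables satisfies
\begin{equation}\label{eq:Z}
\mathbb E\,Z\le(n+1)^4\bigl(1+16\kappa n^3\ln(1+P/c_1)\bigr).
\end{equation}
The bound of Lemma~\ref{lem:build} is linear in $Z$, so the result follows.
\end{proof}

\section{Computation with finite precision}\label{sec:bits}

Smooth volumes are real numbers, but $O(n\log n+\log P+\log(1+\kappa))$ significant bits of each are enough for the running time bound.

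\begin{corollary}
Let $v$ be $\kappa$-smooth. Let $\tilde v$ be a measurable rounding of $v$ to positive rationals with $|\tilde v_j-v_j|\le\eta v_j$, where
\[
\eta^{-1}=(1+\kappa)(P+1)^2(2n)^{2n+2}.
\]
Then WSA$(0)$ solves the instance with volumes $\tilde v$ in $(1+\kappa)\poly(n,\log P)$ expected operations. If each $\tilde v_j$ is written with at most $B$ bits, the expected bit complexity is $(1+\kappa)\poly(n,\log P,B)$.
\end{corollary}

\begin{proof}
Consider the differences $F_\pi(t)-F_\sigma(t)$, where $\pi\ne\sigma$ are orders of the same set and $t\in\{0,\dots,P\}$. Their signs determine all windows and tables. In particular, two-element sets determine the phases, since for $s>0$ we have $\tau_{ij}<s$ exactly when $\varphi_j(s)>\varphi_i(s)$.

There are at most $(P+1)(2n)^{2n}$ such differences, and each is a nonzero linear form $\sum_l\gamma_lv_l$. If rounding changes its sign, then $|\sum_l\gamma_lv_l|\le n\eta|\gamma_j|v_j$ for the $j$ that maximizes $|\gamma_j|v_j$. For a fixed $j$ with $\gamma_j\ne0$, and given the other volumes, this inequality confines $\ln v_j$ to an interval of length $\ln\frac{1+n\eta}{1-n\eta}\le3n\eta$. So some sign changes with probability at most
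\[
3n^2\kappa\eta\,(P+1)(2n)^{2n}\le\frac1{P+1}.
\]
No table is longer than $P+1$. Hence rounding adds at most $(n+1)^4$ to the bound \eqref{eq:Z}, and Lemma~\ref{lem:build} applies. Each operation costs $\poly(n,\log P,B)$ bit operations.
\end{proof}

\section{Numerical illustration}\label{sec:ex}

\subsection{Example 1}

Let $c=(1,2,3)$ and $v=(10,22,48)$. Then $\tau_{12}=9$, $\tau_{13}=7/3$ and $\tau_{23}=1/5$. Airplane $1$ has the phases $[0,2]$ and $[3,6]$, and both are admissible at the root. They give the order $(1,3,2)$ of value $77/3$ and the order $(3,1,2)$ of value $133/6$. So it is optimal to drop $A_2$ first and $A_3$ next.

Here $v_j/c_j$ increases and $v_j/c_j^2$ decreases with $j$, as assumed in \cite[Theorem 4]{CL22}. Yet $\varphi_3(3)>\varphi_1(3)>\varphi_2(3)$. The pair $(1,2)$ crosses after both pairs that contain airplane $3$, which explains the form of Definition~\ref{def:m}.

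\subsection{Example 2}

In our notation, an order is a sequential feasible solution \cite{CL22} if, whenever $x$ is before $y$, we have $\varphi_x(s)\ge\varphi_y(s)$ for $s=s_x$ or for $s=s_y$.

Let $n\ge7$ and $c_j=n+j$, so that $P\le2n^2$. By the pigeonhole principle, some integer $T_0$ equals $c(L)$ for at least $2^n/(2n^2+1)>1$ sets $L$. In particular $T_0\ge1$. Put $T=T_0-\frac12$ and
\[
v_j=c_j\,\frac{T+c_j}{T+c_1}.
\]
For $i<j$ we have
\[
\frac{\varphi_i(s)}{\varphi_j(s)}=1+\frac{(c_j-c_i)(T-s)}{(T+c_j)(s+c_i)}.
\]
At an integer $s\in[0,P]$, the last term has the sign of $T-s$ and absolute value at least $1/(32n^4)$.

For each set $L$ with $c(L)=T_0$, list $L$ by increasing index and then its complement by decreasing index. Suppose $x$ is before $y$. If $x<y$, then $x\in L$ and $s_x<T$, so $\varphi_x(s_x)>\varphi_y(s_x)$. If $x>y$, then $y\notin L$ and $s_y>T$, so $\varphi_x(s_y)>\varphi_y(s_y)$. The order is therefore a sequential feasible solution. It determines $L$ as its prefix of total rate $T_0$.

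These strict comparisons survive if each volume is multiplied by any factor in $[1,1+1/(64n^4)]$, and the ratios $v_j/c_j$ then stay in $[1,3]$. Every such instance has at least $2^n/(2n^2+1)$ sequential feasible solutions. So listing them takes exponential time even after this perturbation, while WSA needs $O(n^6)$ operations by Theorem~\ref{thm:main}(2).

\section{Conclusion}

We have shown that an exact search for ARP with integer rates can be confined to $O(n^4)$ windows. Visiting the loads of these windows one by one gives a pseudo-polynomial algorithm. Tabulating the optimal orders gives expected polynomial time for $\kappa$-smooth volumes with polynomially bounded $\kappa$, whatever the rates are. Combining the two methods gives the worst-case bounds $2^{2n/3+o(n)}$ and $n^{2m/3}$, up to polynomial factors. By \cite{H26}, a polynomial bound for all instances would imply $\mathrm P=\mathrm{NP}$. We have not optimized the polynomial factors, and we do not claim that the exponent $2/3$ is the best possible.

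\end{document}
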